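# Contractive Step Sizes for Lipschitz Strongly Accretive Mappings in Arbitrary Normed Spaces

Claude

*Autonomous unpublished manuscript*

Let $E$ be a real normed space and let $G:E\to E$ be $\eta$-strongly accretive and $\kappa$-Lipschitzian. In a Hilbert space, $I-\delta G$ is a strict contraction for $0<\delta<2\eta/\kappa^2$, a fact on which the hybrid steepest descent method rests. We prove that this entire interval is valid in *every* real normed space if $\eta/\kappa\ge\sqrt3/2$, and also if $\eta/\kappa=\cos(\pi/m)$ for an integer $m\ge3$. For every sufficiently small value of $\eta/\kappa$, it fails for a linear map on a $2$-uniformly smooth space of dimension seven. Six sevenths of the interval is valid for all spaces and all ratios. We do not decide whether the full interval is valid for the remaining ratios.

## 1. Introduction

Throughout, $E$ is a real normed space with dual $E^*$, and

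$$J(x)=\{f\in E^*:\langle x,f\rangle=\|x\|^2=\|f\|^2\}\tag{1.1}$$

is its normalized duality mapping. Let $0<\eta\le\kappa$. A map $G:E\to E$ is *$\eta$-strongly accretive* if any two points $x,y$ admit $j\in J(x-y)$ with

$$\langle Gx-Gy,j\rangle\ge\eta\|x-y\|^2.\tag{1.2}$$

It is *$\kappa$-Lipschitzian* if its least Lipschitz constant $\operatorname{Lip}(G)$ is at most $\kappa$.

To solve the variational inequality for such a map over the fixed point set of a nonexpansive map $T$ on a Hilbert space, Yamada [1] introduced the hybrid steepest descent method

$$x_{n+1}=Tx_n-\lambda_{n+1}\delta G(Tx_n).\tag{1.3}$$

Its analysis (see also Xu and Kim [2]) starts from the estimate

$$\operatorname{Lip}(I-\delta G)\le\sqrt{1-2\delta\eta+\delta^2\kappa^2},\tag{1.4}$$

which gives a strict contraction for $0<\delta<2\eta/\kappa^2$. Equality holds in (1.4) when $G$ is $\kappa$ times the rotation of the Euclidean plane through the angle $\arccos(\eta/\kappa)$.

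Chidume, Chidume, and Ali [3] studied an averaged form of (1.3) in $q$-uniformly smooth spaces, generated by the maps

$$T^\lambda x=(1-\sigma)x+\sigma[Tx-\lambda\delta G(Tx)].\tag{1.5}$$

The step sizes in their central lemma depend on the smoothness constant of the space. In $L_p$, $2\le p<\infty$, they require $\delta<2\eta/((p-1)\kappa^2)$, an interval which shrinks to nothing as $p\to\infty$.

In finite dimensions, some intervals independent of the norm are known. Jafarpour et al. [4] obtained $\delta<\eta/(\kappa(\kappa+\eta))$ for continuously differentiable maps. The best estimate we know for an arbitrary norm on $\mathbb R^n$ is due to Davydov et al. [5, Lemma 19]:

$$\operatorname{Lip}(I-\delta G)\le e^{-\delta\eta}+e^{\delta\kappa}-1-\delta\kappa.\tag{1.6}$$

The resulting interval is asymptotic to Yamada's as $\eta/\kappa\to0$. It is always strictly shorter, however, and is less than half as long when $\eta=\kappa$.

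This paper asks whether leaving Hilbert space forces any loss of step size at all. Let $\delta^*(\eta,\kappa)$ be the largest $d\ge 0$ such that $I-\delta G$ is a strict contraction for all $\delta\in(0,d)$, all real normed spaces $E$, and all $\eta$-strongly accretive, $\kappa$-Lipschitzian maps $G:E\to E$. The rotation shows that $\delta^*\le2\eta/\kappa^2$. The answer turns out to depend on the ratio $\eta/\kappa$. We prove that

$$\delta^*=\frac{2\eta}{\kappa^2}\quad\text{if}\quad\frac\eta\kappa\in\Big\{\frac12,\ \frac1{\sqrt2},\ \cos\frac\pi5\Big\}\cup\Big[\frac{\sqrt3}2,1\Big],\tag{1.7}$$

that $\delta^*<2\eta/\kappa^2$ for all sufficiently small ratios, and that $\delta^*\ge12\eta/(7\kappa^2)$ for every ratio. When $\eta/\kappa\ge9/10$ and $0<\delta\le\eta/\kappa^2$, we obtain the sharp estimate (1.4) itself in every normed space.

The positive results are in the spirit of Sinclair's theorem [6] that the norm of a Hermitian element of a Banach algebra equals its spectral radius. Here the exponential is controlled on a half-line only, and the counterexample shows that this makes a difference.

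## 2. Preliminaries

Replacing $G$ by $G/\kappa$ shows that $\delta^*(\eta,\kappa)=\kappa^{-1}\delta^*(\eta/\kappa,1)$. **In this section and in all proofs we take $\kappa=1$.**

The first lemma uses a device familiar from iterative methods in general Banach spaces (compare Liu [7]).

**Lemma 2.1.** *If $G:E\to E$ is $\eta$-strongly accretive and $1$-Lipschitzian, then $\operatorname{Lip}(I-tG)\le(1+t^2)/(1+t\eta)$ for $t>0$.*

*Proof.* Given $x,y$, put $x'=x-t(Gx-Gy)$. Applying (1.2) to $x'$ and $y$ gives

$$(1+t\eta)\|x'-y\|\le\|x'-y+t(Gx'-Gy)\|=\|x-y+t(Gx'-Gx)\|\le(1+t^2)\|x-y\|.\qquad\square$$

Call a linear operator $A$ on a real Banach space *admissible* if

$$\|A\|\le1,\qquad\|e^{-tA}\|\le e^{-\eta t}\quad(t\ge0).\tag{2.1}$$

The next lemma reduces our problem to such operators. Linearization by convolution and weak limits is a standard technique. See Pérez-Hernández [8] for a closely related use.

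**Lemma 2.2.** *Let $d>0$, and suppose that $\|I-dA\|\le c$ for all admissible $A$. Then $\operatorname{Lip}(I-dG)\le c$ for all $G$ as in Lemma 2.1. If $c\le1$, then $\delta^*(\eta,1)\ge d$.*

*Proof.* Fix $x,y\in E$. Let $F$ be a finite-dimensional subspace containing them, and let $\chi$ be a smooth probability density on $F$ supported in the ball of radius $\varepsilon$. For $f\in E^*$ and $w\in F$, put

$$g_f=(f\circ G|_F)*\chi,\qquad\beta_{F,\varepsilon}(w,f)=\int_0^1g_f'\big(y+s(x-y)\big)w\,ds.$$

This form is bilinear. Convolution does not increase Lipschitz constants, so for all real $a,b$,

$$|a\langle w,f\rangle+b\beta_{F,\varepsilon}(w,f)|\le\operatorname{Lip}(aI+bG)\|w\|\|f\|.\tag{2.2}$$

Also, $\beta_{F,\varepsilon}(x-y,f)=g_f(x)-g_f(y)$ is within $2\varepsilon\|f\|$ of $\langle Gx-Gy,f\rangle$.

Take the pointwise limit along an ultrafilter as $F$ increases and $\varepsilon\to0$. It is a bounded bilinear form on $E\times E^*$, and hence equals $\langle w,Af\rangle$ for a linear operator $A$ on $E^*$. We have

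$$\|aI+bA\|\le\operatorname{Lip}(aI+bG),\qquad\langle x-y,Af\rangle=\langle Gx-Gy,f\rangle.\tag{2.3}$$

Thus $\|A\|\le1$, and Lemma 2.1 gives $\|e^{-tA}\|=\lim_n\|(I-tA/n)^n\|\le e^{-\eta t}$. So $A$ is admissible, and

$$\|x-y-d(Gx-Gy)\|=\sup_{\|f\|\le1}\langle x-y,(I-dA)f\rangle\le c\|x-y\|.$$

Finally, $\delta\mapsto\operatorname{Lip}(I-\delta G)$ is convex, and it is less than $1$ for small $\delta>0$ by Lemma 2.1. If it is at most $1$ at $d$, it is less than $1$ on $(0,d)$. $\square$

For $\eta<1$, write $\eta=\cos\theta$ and $\omega=\sin\theta$, with $0<\theta<\pi/2$. If $A$ is admissible, the operators $A_s=(1-s)\frac{1+\eta}2I+sA$, $0\le s<1$, satisfy

$$\|A_s\|<1,\qquad\|e^{-tA_s}\|\le e^{-\eta_st},\qquad\eta_s=\eta+\tfrac12(1-s)(1-\eta)>\eta.\tag{2.4}$$

For a smooth function $h$ of a real variable, write $h_k=(-1)^kh^{(k)}$. Put

$$\Phi(k,t)=\omega t-(k-2)\theta-\pi,\qquad t_0=\frac{\pi-2\theta}{\omega},\qquad\ell(h)=h(0)+2\eta h'(0).\tag{2.5}$$

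A *contact point* is a pair $(k,t)$, with $k\ge0$ an integer and $t\ge0$, such that $\Phi(k,t)\in\pi\mathbb Z$. Examples are $(0,t_0)$ and $(2,0)$. If $\psi=\cos+c\sin$ and $u(t)=e^{-\eta t}\psi(\Phi(0,t))$, then $u''+2\eta u'+u=0$ and

$$u_k(t)=e^{-\eta t}\psi(\Phi(k,t)),\qquad\ell(u)=-u''(0)=1.\tag{2.6}$$

We also need the following form of the Budan–Fourier rule.

**Lemma 2.3.** *Let $h$ be real analytic on $[0,L]$, with $h_k(0)h_k(L)\ne0$ for $0\le k\le n$. Let $Z_k$ count the distinct zeros of $h_k$ in $(0,L)$, and let $W(t)$ count the sign changes in $h_0(t),\dots,h_n(t)$. Then $Z_0+W(0)\le Z_n+W(L)$.*

*Proof.* For $k<n$, let $e_k(t)=1$ if $h_k(t)h_k'(t)>0$, and let $e_k(t)=0$ otherwise. At both endpoints, $W=\sum_{k<n}e_k$. The derivative of $h_k$ vanishes between consecutive zeros of $h_k$. It also vanishes before the first zero if $e_k(0)=1$, and after the last zero if $e_k(L)=0$. Hence

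$$Z_{k+1}\ge Z_k+e_k(0)-e_k(L).$$

This remains true if $Z_k=0$, since a positive right side then forces an interior maximum of $|h_k|$. Sum over $k$. $\square$

## 3. Main results

We begin with a maximum principle for a family of linear polynomials in one operator. For a bounded linear operator $A$, define

$$D=\frac{A-\eta I}{\omega},\qquad B_\alpha=\cos\alpha\,I+\sin\alpha\,D,\qquad Q=I+D^2.\tag{3.1}$$

Then $B_\theta=A$ and $B_{\alpha+\pi}=-B_\alpha$. For $a,b,c\in(0,\pi)$, multiplication gives

$$B_aB_b=B_{a+b}+\sin a\sin b\;Q,\tag{3.2}$$

$$B_aB_bB_c=B_{a+b+c}+\sin a\sin b\sin c\,\big[QD+(\cot a+\cot b+\cot c)Q\big].\tag{3.3}$$

**Lemma 3.1.** *Let $0<\theta\le\pi/6$ and*

$$S=\{\theta\}\cup\big[\tfrac74\theta,2\theta\big]\cup\big[\tfrac52\theta,3\theta\big]\cup\big[\tfrac72\theta,4\theta\big]\cup\big[\tfrac{17}4\theta,\pi\big).$$

*If $\|A\|<1$ and $\|B_\alpha\|\le1$ for all $\alpha\in S$, then $\|B_\alpha\|<1$ for all $\alpha\in S$.*

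*Proof.* Otherwise there is a least $\alpha\in S$ with $\|B_\alpha\|=1$, and $\alpha>\theta$. Choose a linear functional $\varphi$ on the algebra of bounded operators with $\|\varphi\|=\varphi(B_\alpha)=1$.

There are $a,b\in S$ with $a+b=\alpha+\pi$. Take $a=b$ if $\alpha\ge17\theta/4$, and $a=\alpha+\theta$, $b=\pi-\theta$ otherwise. By (3.2), $-1\le\varphi(B_aB_b)=-1+\sin a\sin b\,\varphi(Q)$. Therefore

$$\varphi(Q)\ge0.\tag{3.4}$$

If $\alpha=a+b$ with $a,b\in S$, minimality gives $1>\varphi(B_aB_b)=1+\sin a\sin b\,\varphi(Q)$, contrary to (3.4). In units of $\theta$, such sums include $2$, the intervals

$$[\tfrac{11}4,3]=1+[\tfrac74,2],\quad[\tfrac72,4]=1+[\tfrac52,3],\quad[\tfrac{17}4,5]=[\tfrac74,2]+[\tfrac52,3],\quad[5,6]=[\tfrac52,3]+[\tfrac52,3],$$

and every point of $S$ beyond $6$. The only remaining possibility is

$$\alpha=\theta+b-t,\qquad b\in\{\theta,\tfrac74\theta\},\quad0<t\le\theta/4.$$

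Both $\pi-t$ and $\gamma=(2\pi+\alpha)/3$ belong to $S$. Hence $\varphi(B_\theta B_bB_{\pi-t})>-1$ and $\varphi(B_\gamma^3)\le1$. The angles in these products add up to $\alpha+\pi$ and $\alpha+2\pi$, respectively, so (3.3) yields

$$(\cot t-\cot\theta-\cot b)\,\varphi(Q)<\varphi(QD)\le3\cot\frac{\pi-\alpha}3\;\varphi(Q).\tag{3.5}$$

Recall that $1/x-x/2<\cot x<1/x-x/3$ for $0<x\le1$. If $b=\theta$, then $\alpha\le\pi/3$ and

$$\cot t-\cot\theta-\cot b>\frac2\theta+\frac{13\theta}{24}>4>3\cot\frac{2\pi}9\ge3\cot\frac{\pi-\alpha}3.$$

If $b=7\theta/4$, then $\alpha\le11\pi/24$ and

$$\cot t-\cot\theta-\cot b>\frac{17}{7\theta}+\frac{19\theta}{24}>5>3\cot\frac{13\pi}{72}\ge3\cot\frac{\pi-\alpha}3.$$

(Both rational functions of $\theta$ decrease on $(0,\pi/6]$, so it suffices to evaluate them at $\pi/6$.) In either case, (3.5) contradicts (3.4). $\square$

**Theorem 3.2.** *Let $E$ be a real normed space and let $G:E\to E$ be $\eta$-strongly accretive and $\kappa$-Lipschitzian.*

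(i) *If $\eta/\kappa\ge\sqrt3/2$, then $I-\delta G$ is a strict contraction for $0<\delta<2\eta/\kappa^2$.*

(ii) *If $\eta/\kappa\ge9/10$, then (1.4) holds for $0<\delta\le\eta/\kappa^2$. In particular, the step $\delta=\eta/\kappa^2$ gives the optimal Hilbert space bound $\sqrt{1-\eta^2/\kappa^2}$.*

*Proof.* The case $\eta=1$ follows by letting $\eta\uparrow1$, so assume $0<\theta\le\pi/6$. Let $A$ be admissible, and form $D^s$ and $B^s_\alpha$ from $A_s$ as in (3.1). Put

$$\Sigma=\{s\in[0,1):\|B_\alpha^s\|\le1\text{ for all }\alpha\in S\}.$$

This set is closed in $[0,1)$. It contains $0$, because $B^0_\alpha$ is the scalar $\cos\alpha+\frac12\tan(\theta/2)\sin\alpha$, which lies in $(-1,1)$ for $\theta\le\alpha<\pi$.

To see that $\Sigma$ is open in $[0,1)$, let $s_0\in\Sigma$. By (2.4), uniformly in $s$,

$$\|B^s_{\pi-t}\|=\|e^{-tD^s}\|+O(t^2)\le1-t(\eta_s-\eta)/\omega+O(t^2).$$

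So there is $t_1>0$ such that $\|B^s_{\pi-t}\|<1$ for $0<t<t_1$ and all $s$ near $s_0$. On the compact set $S\cap[\theta,\pi-t_1]$, Lemma 3.1 gives $\|B^{s_0}_\alpha\|<1$, and this also persists for $s$ near $s_0$.

Thus $\Sigma=[0,1)$. Letting $s\to1$, we get $\|B_\alpha\|\le1$ for all $\alpha\in S$. For $\theta<\alpha<\pi$, direct substitution shows that

$$I-\delta A=-\sqrt{1-2\delta\eta+\delta^2}\;B_\alpha,\qquad\delta=\frac{\sin\alpha}{\sin(\alpha-\theta)}.\tag{3.6}$$

The angle $\alpha=2\theta$ gives $\|I-2\eta A\|\le1$, and (i) follows from Lemma 2.2.

If $\eta\ge9/10$, then $\theta<2\pi/13$, so $[\pi/2+\theta,\pi)\subset S$. These angles cover all $\delta\in(0,\eta]$, and Lemma 2.2 gives (ii). $\square$

The next theorem reaches three smaller ratios. Its proof counts zeros against an extremal function, an idea which goes back to Kolmogorov's comparison argument [9].

**Theorem 3.3.** *Let $E$ be a real normed space and let $G:E\to E$ be $\eta$-strongly accretive and $\kappa$-Lipschitzian, where $\eta/\kappa=\cos(\pi/m)$ for an integer $m\ge3$. Then $I-\delta G$ is a strict contraction for $0<\delta<2\eta/\kappa^2$.*

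*Proof.* By Lemma 2.2, it suffices to exclude an admissible $A$ with $\|I-2\eta A\|>1$. Suppose that one exists, and replace it by $A_s$ with $s$ close to $1$. Choose a functional $\varphi$ with $\|\varphi\|<1$ and $\varphi(I-2\eta A)>1$, and put $f(t)=\varphi(e^{-tA})$. Then $\ell(f)>1$ and $f_k(t)=\varphi(A^ke^{-tA})$. By (2.4),

$$e^{\eta t}|f_k(t)|<1,\qquad e^{\eta t}f_k(t)\to0\quad\text{as }k+t\to\infty.\tag{3.7}$$

Let $h=u-f$, with $u$ as in (2.6). For every value of $c$, the sign of $h_k(t)$ at a contact point is $\cos\Phi(k,t)$, and $h_0(0)-2\eta h_1(0)=\ell(h)<0$.

Since $\sin\Phi(1,0)\ne0$, some value of $c$ makes $h_1(0)=0$, and then $h_0(0)<0$. Moving $c$ slightly and avoiding a countable set, we arrange that

$$h_0(0)<0<h_1(0),\qquad h_k(0)\ne0\ \ (k\ge0),\qquad\psi(j\theta)\ne0\ \ (j\in\mathbb Z).$$

For a large integer $N$, put $L=t_0+N\pi/\omega$ and $n=2+Nm$. The signs of $h$ alternate at $0,t_0,t_0+\pi/\omega,\dots,L$. Because $m\theta=\pi$, each $(2+jm,0)$ is a contact point, so the signs of $h_k(0)$ alternate along $k=0,1,2,2+m,\dots,n$. Hence

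$$Z_0+W(0)\ge(N+1)+(N+2)=2N+3.\tag{3.8}$$

The numbers $\Phi(k,L)$ and $\Phi(n,0)$ are multiples of $\theta$, and $|\psi|$ has a positive minimum on these multiples. By (3.7), for large $N$, every $h_k(L)$ has the sign of $\psi(\Phi(k,L))$. Moreover, $e^{\eta t}f_n(t)$ and its derivative tend to zero uniformly as $N\to\infty$. For large $N$, the function $h_n$ therefore has as many zeros in $(0,L)$ as the sinusoid $\psi(\Phi(n,\cdot))$.

Along the path from $(0,L)$ to $(n,L)$ and then to $(n,0)$, the phase $\Phi$ decreases from $N\pi$ to $-(N+1)\pi$. Its discrete steps have length $\theta<\pi$. Thus $W(L)+Z_n$ equals the number of zeros of $\psi$ in that interval, which is $2N+1$. Together with (3.8), this contradicts Lemma 2.3. $\square$

For arbitrary ratios, we sharpen the Taylor expansion by which (1.6) was obtained in [5].

**Theorem 3.4.** *For all $0<\eta\le\kappa$,*

$$\delta^*(\eta,\kappa)\ge\max\Big\{\frac{6\eta}{3\kappa^2+\eta^2},\ \frac{12\eta}{7\kappa^2}\Big\}.\tag{3.9}$$

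*Proof.* Let $A$ be admissible and put $s=\delta\eta$. The identity $I-\delta A=e^{-\delta A}-\int_0^\delta(\delta-t)A^2e^{-tA}\,dt$ gives

$$\|I-\delta A\|\le e^{-s}+\eta^{-2}(e^{-s}-1+s).$$

The right side is at most $1$ exactly when $s/(1-e^{-s})\le1+\eta^2$. For $\delta=6\eta/(3+\eta^2)$, the inequality $x\coth x\le1+x^2/3$ gives

$$\frac{s}{1-e^{-s}}\le1+\frac s2+\frac{s^2}{12}=1+\eta^2\,\frac{1+2\eta^2/3}{(1+\eta^2/3)^2}\le1+\eta^2.$$

Lemma 2.2 now gives the first bound, which implies the second when $\eta\le1/\sqrt2$.

For $\eta\ge\sqrt3/2$, the second bound follows from Theorem 3.2. Otherwise, $\cos(\pi/m)\le\eta\le\cos(\pi/(m+1))$ with $m=4$ or $5$. Since $\delta^*$ is nondecreasing in $\eta$, Theorem 3.3 gives $\delta^*\ge2\cos(\pi/m)$. In both cases, $\cos(\pi/m)/\cos(\pi/(m+1))>0.87>6/7$. $\square$

**Corollary 3.5.** *Let $E$ be a real normed space, let $T:E\to E$ be nonexpansive, and let $G:E\to E$ be $\eta$-strongly accretive and $\kappa$-Lipschitzian. Assume that $0<\delta<12\eta/(7\kappa^2)$, or that $\eta/\kappa$ is as in (1.7) and $0<\delta<2\eta/\kappa^2$. Then $c=1-\operatorname{Lip}(I-\delta G)$ is positive, and for $\lambda,\sigma\in(0,1]$ the map (1.5) satisfies*

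$$\|T^\lambda x-T^\lambda y\|\le(1-\lambda\sigma c)\|x-y\|,\qquad x,y\in E.$$

*Proof.* Use Theorems 3.2–3.4 and write $T^\lambda=(1-\sigma)I+\sigma[(1-\lambda)I+\lambda(I-\delta G)]T$. $\square$

In particular, the factor $p-1$ in the step-size condition of [3, Corollary 3.2] can be replaced by $7/6$, for all $1\le p\le\infty$.

It remains to show that the full interval can fail. We first construct a perturbation for the limiting case $\eta=0$. Let

$$\Gamma=\{(k,t):k=0,1,2,\dots,\ \ t\ge\pi/2,\ \ t-k\pi/2\in\pi\mathbb Z\}.$$

**Lemma 3.6.** *There are $\zeta\in(0,1)$ and distinct points $z_1,z_2$ of the open unit disc, with positive real and imaginary parts, for which the following holds. The real five-dimensional space $V$ spanned by $e^{-\zeta t}$ and the real and imaginary parts of $e^{-z_1t},e^{-z_2t}$ contains a function $h$ with*

$$h(0)=1,\quad h''(0)=-1,\quad h'(0)+h'''(0)<0,\quad h_k(t)\cos(t-k\pi/2)<1\ \text{ on }\Gamma.\tag{3.10}$$

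*Proof.* For small $\varepsilon>0$, let $z_j=i+j\varepsilon e^{-i\pi/4}$, $j=0,1,2$. For an entire function $p$, put $\tilde p(z)=e^{\pi(z-i)/2}p(z)$ and

$$\nu_\varepsilon(p)=-\varepsilon^{-2}\operatorname{Re}\big[\tilde p(z_0)-2\tilde p(z_1)+\tilde p(z_2)\big].$$

As $\varepsilon\to0$, we have $\nu_\varepsilon(p)\to-\operatorname{Im}\tilde p''(i)$. In particular,

$$\nu_\varepsilon(1)\to0,\qquad\nu_\varepsilon(z^2)\to-2\pi,\qquad\nu_\varepsilon(z+z^3)\to-6.\tag{3.11}$$

For $(k,t)\in\Gamma$, let $p_{k,t}(z)=(z/i)^ke^{-t(z-i)}=\cos(t-k\pi/2)\,z^ke^{-tz}$. We claim that there is an absolute constant $C$ such that, for small $\varepsilon$,

$$\nu_\varepsilon(p_{k,t})\le C\varepsilon\quad\text{for all }(k,t)\in\Gamma.\tag{3.12}$$

Put $\tau=t-\pi/2$ and $R=k+\tau$, and note that $R\ge1$. We have $\tilde p_{k,t}(z_1)=e^{-w}$ and $\tilde p_{k,t}(z_2)=e^{-2w}r^k$, where

$$w=w_0+O(\varepsilon^2R),\qquad w_0=\varepsilon\big(\tau e^{-i\pi/4}+ke^{i\pi/4}\big),\qquad r=\frac{iz_2}{z_1^2}=1-i\varepsilon^2+O(\varepsilon^3).$$

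All implied constants here and below are absolute. It follows that

$$-\varepsilon^2\nu_\varepsilon(p_{k,t})=\operatorname{Re}\big[(1-e^{-w})^2\big]+\operatorname{Re}\big[e^{-2w}(r^k-1)\big].\tag{3.13}$$

Write $w_0=x+iy$, so that $|y|\le x=\varepsilon R/\sqrt2$. Since $\cos y+|\sin y|\le1+x$, there is an absolute constant $c>0$ with

$$\begin{aligned}\operatorname{Re}\big[(1-e^{-w_0})^2\big]&=(1-e^{-x}\cos y)^2-e^{-2x}\sin^2y\\&\ge\big(1-(1+x)e^{-x}\big)(1-e^{-x})\ge c\min\{1,(\varepsilon R)^3\}.\end{aligned}$$

Suppose that $\varepsilon R\le1$. Replacing $w$ by $w_0$ changes the first term of (3.13) by $O(\varepsilon^3R^2)$. The second term is also $O(\varepsilon^3R^2)$, because $e^{-2w}=1+O(\varepsilon R)$ and $r^k-1=-ik\varepsilon^2+O(\varepsilon^3R)$. So (3.13) is at least $\varepsilon^3(cR^3-C_1R^2)\ge-C\varepsilon^3$.

Suppose instead that $\varepsilon R\ge1$. For small $\varepsilon$ we have $\operatorname{Re}w\ge\varepsilon R/2$, and both error terms are $O(\varepsilon^2Re^{-\varepsilon R/2})=O(\varepsilon)$. So (3.13) is at least $c-O(\varepsilon)>0$. This proves (3.12).

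Now fix $\zeta\in(3/\pi,1)$ and define

$$\nu(p)=\nu_\varepsilon(p)+a\operatorname{Re}p(\zeta)-b\operatorname{Re}p(i),$$

with $a,b$ chosen so that $\nu(1)=\nu(z^2)=0$. By (3.11), both $a$ and $b$ tend to $2\pi/(1+\zeta^2)$, and $\nu(z+z^3)\to2\pi\zeta-6>0$. By (3.12), $\nu(p_{k,t})\le C\varepsilon+ae^{-\pi\zeta/2}-b$, which is negative for small $\varepsilon$.

Fix $\varepsilon$ small enough for both conclusions. The functional $\mu(p)=\operatorname{Re}p(i)+\nu(p)/(b+\varepsilon^{-2})$ involves only the values of $p$ at $\zeta,z_1,z_2$. Hence $h(t)=\mu(e^{-tz})$ belongs to $V$. Since $h_k(t)=\mu(z^ke^{-tz})$, it satisfies (3.10). $\square$

We now let differentiation act on a space of entire functions, as is customary in extremal problems for numerical ranges (see [10]).

**Theorem 3.7.** *There is $\rho_0>0$ such that $\delta^*(\eta,\kappa)<2\eta/\kappa^2$ whenever $\eta/\kappa<\rho_0$. More precisely, for these $\eta,\kappa$ there are a $2$-uniformly smooth space of dimension seven, a linear $\eta$-strongly accretive map $G$ on it with $\|G\|\le\kappa$, and $\delta\in(0,2\eta/\kappa^2)$ such that $\|I-\delta G\|>1$.*

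*Proof.* Take $V$ and $h$ from Lemma 3.6. There is $M$ such that, for all small $\eta$ and all $v\in V$ near $h$,

$$e^{\eta t}|v_k(t)|\le\tfrac12\quad\text{whenever }k+t\ge M.\tag{3.14}$$

We shall find such a $v$ with $\ell(v)=1$ and

$$e^{\eta t}v_k(t)\cos\Phi(k,t)<1\quad\text{at every contact point.}\tag{3.15}$$

As $\eta\to0$, each of the finitely many contact points with $k+t\le M$ approaches either a point of $\Gamma$ or a point $(k,0)$ with $k$ even. In the second case, $\omega t=(k-2)(\theta-\pi/2)$, which is nonnegative only for $k=0$ and $k=2$. By (3.10) and (3.14), the inequality in (3.15) therefore holds for small $\eta$ and $v$ near $h$, except possibly at $(0,t_0)$ and $(2,0)$.

The functionals $v(0)$ and $v''(0)$ are independent on $V$. So we can choose $v$, tending to $h$ as $\eta\to0$, with $\ell(v)=-v''(0)=1$. Then $g=v''+2\eta v'+v$ vanishes at $0$. Since $t_0\to0$ and $h'(0)+h'''(0)<0$, we have $g<0$ on $(0,t_0]$ for small $\eta$. Fix such an $\eta$.

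The function $y=e^{\eta t}v$ solves $y''+\omega^2y=e^{\eta t}g$. Using $\cos\omega t_0=1-2\eta^2$ and $\sin\omega t_0=2\eta\omega$, variation of constants gives

$$e^{\eta t_0}v(t_0)=\ell(v)+\frac1\omega\int_0^{t_0}\sin\big(\omega(t_0-t)\big)e^{\eta t}g(t)\,dt<1.$$

This is the required inequality at $(0,t_0)$. A further small change of $v$, which keeps $\ell(v)=1$ and increases $v''(0)$, secures it at $(2,0)$ as well. Thus (3.15) holds.

Let $X$ be the span of $V$, $e^{-\eta t}\cos\omega t$, and $e^{-\eta t}\sin\omega t$. It has dimension seven. Define

$$\|f\|=\sup_{k\ge0,\ t\ge0}e^{\eta t}|f_k(t)|,\qquad Af=-f'.\tag{3.16}$$

Since $e^{-tA}$ is translation by $t$, the operator $A$ is admissible.

Put $u(t)=e^{-\eta t}\cos\Phi(0,t)$ and $f=(1-\beta)u+\beta v$, so that $\ell(f)=1$. We check that $\|f\|<1$ for small $\beta>0$. On $k+t\ge M$, (3.14) bounds $e^{\eta t}|f_k(t)|$ by $1-\beta/2$. The set $k+t\le M$ is compact. On small neighborhoods of its contact points, $f_k$ has the sign of $u_k$, and (3.15) gives the bound $1-c\beta$ with $c>0$. On the rest of this set, $e^{\eta t}|u_k(t)|$ is bounded away from $1$, and $e^{\eta t}|v_k(t)|$ is bounded. Consequently,

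$$\|(I-2\eta A)f\|\ge\ell(f)=1>\|f\|.$$

Choose $\delta\in(0,2\eta)$ and $s<1$ with $\|I-\delta A_s\|>1$, and put $G=A_s$. By (2.4), $\|G\|<1$ and $\|I-tG\|<1-t\eta$ for some small $t>0$. These three strict inequalities survive a sufficiently small change of the norm. We may therefore assume that the norm is of class $C^2$ away from the origin, which in finite dimensions makes it $2$-uniformly smooth. Finally, for $j\in J(x)$ we have $\langle x-tGx,j\rangle\le(1-t\eta)\|x\|^2$, so $G$ is $\eta$-strongly accretive. $\square$

*Remark 3.8.* The proof gives no explicit value of $\rho_0$. For ratios in $[\rho_0,\sqrt3/2)$ other than the three isolated values in (1.7), we do not know whether $\delta^*=2\eta/\kappa^2$. By (3.9), the relative loss of step size never exceeds $\min\{1/7,\ \eta^2/(3\kappa^2)\}$.
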